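# Sharp Limits of MAP Support Detection: Regular Sensing Matrices and Very Sparse Signals over a Positive Finite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee's maximum a posteriori (MAP) support detection replaces the largest-correlation rule of greedy pursuit by a likelihood ratio of the correlation. This paper determines how many measurements that idea can save when the scores and the sensing matrix are optimized together. We consider recovery in $K$ iterations of a random $K$-sparse signal of length $N$ over a positive finite alphabet, with $(\ln N)^5\le K=N^{o(1)}$, $\Theta(K\ln N)$ measurements, and normalized noise variance $\tilde\sigma_w^2=O(K)$. The scores are adaptive, index-dependent, monotone functions of the correlation. The matrix, random or deterministic, is *regular*: its columns have unit norm, and its upper isometry bounds are within a constant factor of the Gaussian ones. For binary signals, no regular matrix lets orthogonal matching pursuit or Lee's algorithms succeed with fewer than $2(K+\tilde\sigma_w^2)\ln N$ measurements, to first order. A MAP score on spatially coupled matrices lowers this threshold to $(K+2\tilde\sigma_w^2)\ln N$, and no regular matrix and no such scores do better. Both constants are found for every positive finite alphabet. Their ratio always lies in $(1,2]$.

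## I. Introduction

Compressive sensing recovers a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from $M\ll N$ linear measurements. For matrices with independent and identically distributed (IID) Gaussian entries, the cost of the standard algorithms is well understood. When $K=N^{o(1)}$ and there is no noise, basis pursuit has its threshold at $M\approx2K\ln N$ [2]. Tropp and Gilbert [3] proved that orthogonal matching pursuit (OMP) succeeds with $O(K\ln N)$ measurements, and Fletcher and Rangan [4] lowered the constant to 2. Takeuchi [5] obtained the prior-dependent threshold of approximate message passing for sublinear sparsity.

Lee [1] proposed to select, in each greedy iteration, the column whose correlation with the residual has the largest log-MAP ratio. The ratio is computed from the distributions of the matrix, the signal, and the noise. The resulting algorithms are called MAP-MP and MAP-OMP. For binary signals and IID Gaussian matrices, the calculation in [1] gives the sufficient condition $M\approx4(K+\tilde\sigma_w^2)\ln N$ in our regime. Chae and Hong [6] obtained the same order for a bit-wise MAP proxy. Other distributions of the sensing matrix were left open in [1].

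Changing the matrix is known to help other receivers. Unequal powers help sequential detection [7]. Spatial coupling [8], [9] brings message passing to the information-theoretic limits of compressive sensing [10] and of superposition coding [11], and it helps interference cancellation in multiple access [12]. Those coupled receivers reweight the rows before correlating, whereas Lee's detector acts only on the plain correlation. In experiments, coupling does not help $\ell_1$ recovery [13]. These works do not say how much a score of the plain correlation can gain on the best matrix.

In this paper, we answer that question for regular matrices, monotone scores, and $K$ iterations, in the regime stated in the abstract. For binary signals, the optimal first-order thresholds are

$$
M_{\rm cor}=2(K+\tilde\sigma_w^2)\ln N,\qquad M_{\rm map}=(K+2\tilde\sigma_w^2)\ln N. \tag{1}
$$

The first applies when all columns share one increasing score, as in OMP and in [1]. The second applies when the score may depend on the column, and it is attained by a log-MAP ratio. Thus MAP detection can remove exactly half of the interference term and none of the noise term. For a positive finite alphabet, the second threshold involves the fourth moments of the signal.

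The main contribution is the lower bound, which holds for every individual regular matrix. The Welch bound [14] forces a certain total interference between the true columns. In any order of selection, one member of each pair is detected while the other is still present, so half of this total remains. The difficulty is to turn interference energy into an actual false selection, because a deterministic matrix has no independent columns and the order depends on the data. We do this by combining a counting argument with a Gaussian-tail potential, of the kind used in boosting [15] and game-theoretic probability [16].

## II. Problem Statement

The measurement equation is

$$
\mathbf y=\boldsymbol\Phi\mathbf x+\mathbf w,\qquad \boldsymbol\Phi=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}.
$$

The support $\mathcal T$ is a uniformly random $K$-subset of $[N]$. The non-zero entries are IID and equal $c_q$ with probability $p_q>0$. The symbols $0<c_1<\dots<c_Q$ and their probabilities are fixed. The binary case is $Q=1$, $c_1=1$. The noise is $\mathbf w\sim\mathcal N(\mathbf 0,\sigma_w^2\mathbf I)$, and $\tilde\sigma_w^2=M\sigma_w^2$. The matrix, signal, and noise are independent.

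Write $\ell=\ln N$. Throughout, $N\to\infty$ with

$$
\ell^5\le K=N^{o(1)},\qquad \frac{M}{K\ell}\to\alpha\in(0,\infty),\qquad \frac{\tilde\sigma_w^2}{K}\to\kappa\in[0,\infty). \tag{2}
$$

"With high probability" (w.h.p.) means with probability tending to one. A set in a subscript restricts to those columns or entries. Norms are Euclidean or spectral, and $C$ denotes a constant that may change from line to line.

**Definition 1.** A matrix is *$L$-regular* if its columns have unit norm and

$$
\|\boldsymbol\Phi_{\mathcal S}\|^2\le L\left(1+\frac{|\mathcal S|}{M}\ln\frac{eN}{|\mathcal S|}\right)\quad\text{for all nonempty }\mathcal S\subset[N]. \tag{3}
$$

The constant $L$ is arbitrary but independent of $N$.

For example, suppose that the columns are independent unit vectors with $\mathbb E e^{\mathbf u^T\mathbf a_n}\le e^{C\|\mathbf u\|^2/M}$ for all $\mathbf u$. Then $\mathbb P[\mathbf u^T\boldsymbol\Phi_{\mathcal S}\mathbf v>t]\le e^{-Mt^2/(4C)}$ for unit vectors $\mathbf u,\mathbf v$. A union bound over $\mathcal S$ and over $1/4$-nets of sizes $9^M$ and $9^{|\mathcal S|}$ gives (3) w.h.p. This covers column-normalized Gaussian matrices and the matrices of Section III.

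The algorithms start from $\mathbf r^0=\mathbf y$ and $\mathcal S^0=\emptyset$. Iteration $k$ computes

$$
z_n^k=\mathbf a_n^T\mathbf r^{k-1},\qquad J_k=\arg\max_{n\notin\mathcal S^{k-1}}\Lambda_n^k(z_n^k),\qquad \mathcal S^k=\mathcal S^{k-1}\cup\{J_k\},
$$

with ties going to the smallest index. The new residual is $\mathbf r^k=\mathbf y-\boldsymbol\Phi_{\mathcal S^k}\hat{\mathbf x}$. Here $\hat{\mathbf x}$ is the least-squares estimate, as in MAP-OMP. For binary signals it may instead be the all-ones vector, as in MAP-MP. Our results hold for both updates. The algorithm *succeeds* if $\mathcal S^K=\mathcal T$.

**Definition 2.** The scores form a *monotone detector* if each $\Lambda_n^k$ is nondecreasing on $[0,c_1(K-k+1)]$. The function $\Lambda_n^k$ may depend on $\boldsymbol\Phi$, $n$, $k$, the indices $J_1,\dots,J_{k-1}$, and a side message of $o(K\ell)$ bits computed from $(\boldsymbol\Phi,\mathbf y)$ in any way. The detector is *index-blind* if $\Lambda_n^k$ does not depend on $n$ and is strictly increasing on that interval.

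OMP is index-blind, and so are MAP-MP and the finite-alphabet MAP-OMP of [1]. Indeed, their scores are logarithms of positive combinations of the functions

$$
\exp\left(\frac{z^2}{2\sigma_0^2}-\frac{(z-c_q)^2}{2\sigma_1^2}\right),\qquad\text{where }\ \frac{\sigma_0^2}{\sigma_0^2-\sigma_1^2}\ge K-k+1 .
$$

Each exponent increases up to $z=c_q\sigma_0^2/(\sigma_0^2-\sigma_1^2)$. In its last noise-free iteration, MAP-MP maximizes $z^2$ instead. Allowing an index to be selected twice, as [1] does, cannot help within $K$ iterations.

Finally, put $E_q=\sum_{i\le q}p_ic_i^2$ and $F_q=\sum_{i\le q}p_ic_i^4$, and define

$$
\alpha_{\rm cor}=\max_q\frac{2(E_q+\kappa)}{c_q^2},\qquad
\alpha_{\rm map}=\max_q\frac{E_q(E_q+2\kappa)}{F_q}. \tag{4}
$$

## III. Coupled MAP Pursuit

This section gives a matrix and a MAP score that succeed for any prescribed $\alpha>\alpha_{\rm map}$.

### A. Algorithm

We use the standard band structure of spatial coupling. Fix integers $B\ge W\ge1$. Divide the columns into $B$ groups whose sizes differ by at most one. Form $B+W-1$ row groups of $m=\lfloor M/(B+W-1)\rfloor$ rows each, and set any leftover rows to zero. Let $\mathcal R_b$ be the union of row groups $b,\dots,b+W-1$. A column in group $b$ has independent equiprobable entries $\pm(Wm)^{-1/2}$ on $\mathcal R_b$ and is zero elsewhere.

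In iteration $k$, let $\sigma_{b,k}^2$ be $\|\mathbf r^{k-1}_{\mathcal R_b}\|^2/(Wm)$, rounded up to a positive multiple of $1/M$ and capped at 1. For $n$ in group $b$, use the score

$$
\Lambda_n^k(z)=\ln\sum_{q=1}^Qp_q\exp\left(\frac{2c_qz-c_q^2}{2\sigma_{b,k}^2}\right). \tag{5}
$$

Up to an additive constant, this is Lee's log-MAP ratio with the local variance used under both hypotheses. The list of all variances takes $O(BK\ln M)=o(K\ell)$ bits, so (5) is a monotone detector. For $B=W=1$, the matrix has IID signs, and (5) is the index-blind rule that selects the largest correlation.

### B. Remarks

Theorems 1 and 2 will show that the constants in (4) are the optimal thresholds. We first record their values.

**Noise-Free Binary Case:** Here $\alpha_{\rm cor}=2$ and $\alpha_{\rm map}=1$. When $B\gg W\gg1$, a column in the first unfinished group sees about half of the usual interference. False columns in later groups see all of it, and would win under the largest-correlation rule. The local variance in (5) discounts them.

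**Noisy Binary Case:** Here $\alpha_{\rm cor}=2+2\kappa$ and $\alpha_{\rm map}=1+2\kappa$, which gives (1). The saving is $K\ln N$ measurements for every $\kappa$.

**General Alphabet:** We always have $\alpha_{\rm cor}/2\le\alpha_{\rm map}<\alpha_{\rm cor}$. The first inequality follows from $F_q\le c_q^2E_q$. For the second,

$$
E_q^2+2\kappa E_q<\sum_{i\le q}p_ic_i^2\cdot2(E_i+\kappa)\le\alpha_{\rm cor}F_q .
$$

For example, the uniform law on $\{1,\dots,7\}$ without noise gives $\alpha_{\rm cor}=40/49$ and $\alpha_{\rm map}=100/167$.

### C. Asymptotic Analysis for Exact Recovery

The following lemma describes the residual when all selections so far are correct.

**Lemma 1.** *Suppose that the columns have unit norm and that $\|\boldsymbol\Phi_{\mathcal T}^T\boldsymbol\Phi_{\mathcal T}-\mathbf I\|=o(1)$ w.h.p. Then w.h.p., uniformly over $\mathcal S\subsetneq\mathcal T$, the residual $\mathbf r$ after selecting $\mathcal S$ satisfies*

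$$
\mathbf r=\boldsymbol\Phi_{\mathcal U}\mathbf x_{\mathcal U}+\mathbf w-\mathbf e,\qquad \|\mathbf e\|=o(\sqrt K),\qquad \|\boldsymbol\Phi_{\mathcal U}^T\mathbf r-\mathbf x_{\mathcal U}\|=o(\sqrt{|\mathcal U|}),
$$

*where $\mathcal U=\mathcal T\setminus\mathcal S$.*

*Proof:* See Appendix A.

**Theorem 1.** *Assume the signal model of Section II and the regime (2).*

*(a) If $\alpha>\alpha_{\rm map}$, there are fixed $B$ and $W$ for which the detector (5) succeeds w.h.p.*

*(b) If $\alpha>\alpha_{\rm cor}$, it succeeds w.h.p. with $B=W=1$.*

*In both cases the matrix is $L$-regular w.h.p., with $L$ depending only on $B$ and $W$.*

Part (b) is close to the known analyses of OMP [3], [4]. It is included to show that Theorem 2(b) is sharp. The summation in (8) below is a finite form of the potential argument for threshold saturation [17].

*Proof:* Regularity follows from the example after Definition 1. As in [3], consider the auxiliary run that may select only indices of $\mathcal T$. Its residuals are independent of the false columns. It suffices to show that, in each of its iterations, some unselected true index outscores all false indices.

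*False indices.* We show in (6) that w.h.p. the cap on $\sigma_{b,k}^2$ is never active. In that case $\cosh t\le e^{t^2/2}$ gives $\mathbb E\exp\Lambda_n^k(z_n^k)\le1$ for $n\notin\mathcal T$, conditionally on the run. By Markov's inequality, w.h.p. all false scores in all iterations are below $\ln(NK^2)=(1+o(1))\ell$.

*Local variances.* An $m\times K'$ matrix of independent signs with $K'=o(m)$ has all singular values equal to $(1+o(1))\sqrt m$ w.h.p. [18, Theorem 4.6.1]. Hence, on each row group, the true columns that meet it have Gram matrix $W^{-1}\mathbf I+o(1)$ in spectral norm. Summing over the row groups verifies the hypothesis of Lemma 1.

On each row group, the noise has energy $\kappa Km/M+o(K)$ w.h.p. Its vector of inner products with the true columns has expected squared norm at most $K\sigma_w^2=o(K)$. Let $\mathcal U$ be the set of unselected true indices, and define

$$
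D_b=\frac BK\sum_{n\in\mathcal U\cap\text{group }b}x_n^2,\qquad \omega_d=\frac{(W-|d|)_+}{W^2},\qquad \nu=\frac{B+W-1}{B}.
$$

Column groups $b$ and $b'$ share $(W-|b-b'|)_+$ row groups. Lemma 1 therefore gives, uniformly in $k$ and before capping,

$$
\frac MK\sigma_{b,k}^2\le\nu\sum_{b'}\omega_{b-b'}D_{b'}+\kappa+o(1). \tag{6}
$$

*True indices.* Class $(b,q)$ consists of the true indices in group $b$ with value $c_q$. It has $(p_q+o(1))K/B$ members w.h.p. Fix $0<\delta\le1/(BQ)$, and call a class *heavy* if it contains at least $\delta|\mathcal U|$ members of $\mathcal U$. A heavy class exists. By Lemma 1, each heavy class $(b,q)$ contains an $n\in\mathcal U$ with $z_n^k\ge c_q-o(1)$.

Choose $\alpha'$ strictly between the relevant threshold and $\alpha$. We claim that some heavy class satisfies

$$
\frac MK\sigma_{b,k}^2\le\frac{\alpha'c_q^2}{2}. \tag{7}
$$

The corresponding index then has score at least $(\alpha/\alpha'-o(1))\ell$, which proves the theorem.

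Let $q^*$ be the largest symbol index of a heavy class. In case (b), the right side of (6) is at most $E_{q^*}+\kappa+C\delta$, so (7) holds for small $\delta$.

In case (a), for $i\le q^*$, let $b_i$ be the first group that contains a heavy class with symbol at least $c_i$. Then

$$
D_b\le\sum_{j\le q^*}p_jc_j^2\,1\{b\ge b_j\}+C\delta ,
$$

where $C$ may depend on $B$. Put $\Omega(d)=\sum_{d'\le d}\omega_{d'}$. Since $\omega$ is symmetric and sums to one, $\Omega(d)+\Omega(-d)=1+\omega_d\le1+1/W$. Thus (6) gives

$$
\begin{aligned}
\sum_{i\le q^*}p_ic_i^2\,\frac MK\sigma_{b_i,k}^2
&\le\nu\sum_{i,j\le q^*}p_ic_i^2\,p_jc_j^2\,\Omega(b_i-b_j)+\kappa E_{q^*}+C\delta\\
&\le\frac\nu2\Big(1+\frac1W\Big)E_{q^*}^2+\kappa E_{q^*}+C\delta .
\end{aligned} \tag{8}
$$

Take $W$ large, then $B$ large, and then $\delta$ small. The last expression is then at most $\alpha'F_{q^*}/2$ for every possible $q^*$. Hence $(M/K)\sigma_{b_i,k}^2\le\alpha'c_i^2/2$ for some $i$. Group $b_i$ has a heavy class with symbol at least $c_i$, and that class satisfies (7). ∎

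## IV. Lower Bounds for All Regular Matrices

In this section, $\boldsymbol\Phi$ is any deterministic sequence of $L$-regular matrices. Constants $C$ depend only on $L$, $\alpha$, $\kappa$, and the signal distribution. All statements are for large $N$.

### A. Preliminary Lemmas

We need four lemmas. Lemma 2 gives consequences of regularity, and Lemma 3 describes a typical support and noise. Lemma 4 removes the dependence of the selection order on the data. Lemma 5 concerns the potential used to find a false index.

**Lemma 2.** *For every unit vector $\mathbf u$:*

*(a) $\|\boldsymbol\Phi_{\mathcal S}\|\le C$ whenever $|\mathcal S|\le K$, and fewer than $K$ indices have $|\mathbf a_n^T\mathbf u|>C/\sqrt K$.*

*(b) $N^{-1}\sum_n(\mathbf a_n^T\mathbf u)^4\le C/M^2$.*

*(c) For each $\delta>0$ there is $\theta>0$, independent of $\mathbf u$ and $N$, such that at most $N^{1-\theta}$ indices have $|\mathbf a_n^T\mathbf u|>\delta/\sqrt K$.*

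*Proof:* See Appendix B.

Write $\mathbf w=\mathbf w_1+\dots+\mathbf w_K$ with IID terms $\mathbf w_j\sim\mathcal N(\mathbf 0,\sigma_w^2\mathbf I/K)$. Let $\mu=C_0/\sqrt K$ for a sufficiently large constant $C_0$, and put

$$
[t]_\mu=t\,1\{|t|\le\mu\},\qquad G_{nl}=[\mathbf a_n^T\mathbf a_l]_\mu,\qquad \mathcal T_q=\{n\in\mathcal T:x_n\le c_q\}.
$$

The matrix $G$ is symmetric with zero diagonal. By Lemma 2(a), the truncation changes fewer than $K$ entries in each column.

**Lemma 3.** *The following hold w.h.p.*

*(a) Symbol $c_q$ occurs $(p_q+o(1))K$ times, $\|[\mathbf w_1,\dots,\mathbf w_K]\|\le C$, and $\|\boldsymbol\Phi_{\mathcal T}^T\boldsymbol\Phi_{\mathcal T}-\mathbf I\|=o(1)$.*

*(b) Uniformly in $n\in[N]$, we have $\max_j|\mathbf a_n^T\mathbf w_j|\le\mu$ and*

$$
\sum_j(\mathbf a_n^T\mathbf w_j)^2=(\kappa+o(1))\frac KM,\qquad \sum_j(\mathbf a_n^T\mathbf w_j)^4+\sum_{l\in\mathcal T}G_{nl}^4\le\frac{CK}{M^2}.
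$$

*(c) For every $q$,*

$$
\sum_{n,l\in\mathcal T_q}x_n^2x_l^2G_{nl}^2\ge(E_q^2-o(1))\frac{K^2}M,\qquad \frac1N\sum_{n\in[N]}\sum_{l\in\mathcal T_q}x_l^2G_{nl}^2\ge(E_q-o(1))\frac KM .
$$

*Proof:* See Appendix C.

Consider the list $Y=(J_1,\dots,J_K,\mathbf w_1,\dots,\mathbf w_K)$. Under the *reference law*, its $2K$ components are independent, each $J_k$ is uniform on $[N]$, and each $\mathbf w_j$ has its true distribution.

A *$\theta$-test* reveals the components in a fixed order, and may raise one alarm on seeing each of them. Under the reference law, each alarm must have conditional probability at most $N^{-\theta}$ given the components revealed earlier.

**Lemma 4.** *Fix $\delta,\theta>0$ and a deterministic family of $N^{o(K)}$ $\theta$-tests. W.h.p., for every ordering $(J_1,\dots,J_K)$ of the true support, every test in the family raises fewer than $\delta K$ alarms.*

*Proof:* See Appendix D.

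Let $\Psi$ be the upper tail function of the standard Gaussian distribution.

**Lemma 5.** *Fix $t\in\mathbb R$ and $\delta\in(0,1)$, and let*

$$
H(\xi,\tau)=\Psi\Big(\frac{t-\xi}{\sqrt\tau}\Big)+\frac1N .
$$

*Uniformly over $\xi\in\mathbb R$, $|g|\le C/\sqrt K$, and $\tau-g^2\ge\delta K/M$,*

$$
0\le\partial_\xi H\le\frac{C\ell}{\sqrt\delta}H,\qquad H(\xi+g,\tau-g^2)=H+g\,\partial_\xi H+o(\ell/K)\,H,
$$

*where omitted arguments are $(\xi,\tau)$.*

*Proof:* See Appendix E.

### B. Necessary Conditions for Exact Recovery

**Theorem 2.** *Assume the signal model of Section II and the regime (2). Fix $L$, and take any sequence of $L$-regular matrices.*

*(a) If $\alpha<\alpha_{\rm map}$, the success probability of every monotone detector tends to zero.*

*(b) If $\alpha<\alpha_{\rm cor}$, the success probability of every index-blind detector tends to zero.*

*Proof:* We choose a small $\epsilon\in(0,1)$ in Steps 5 and 6, and then a sufficiently small $\delta<\epsilon$. The constants $C$ depend on neither.

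Assume the conclusions of Lemmas 1 and 3. Suppose that the run succeeds and lists $\mathcal T$ in the order $J_1,\dots,J_K$. Put $s_k=x_{J_k}$. For $j\le K$, define

$$
\mathbf h_j=s_j\mathbf a_{J_j},\qquad \mathbf h_{K+j}=\mathbf w_j,\qquad g_{nj}=s_jG_{nJ_j},\qquad g_{n,K+j}=[\mathbf a_n^T\mathbf w_j]_\mu .
$$

For every $\mathcal D\subset[2K]$ and every $n$, Lemma 3 and the Cauchy–Schwarz inequality give

$$
\Big\|\sum_{j\in\mathcal D}\mathbf h_j\Big\|\le C\sqrt{|\mathcal D|},\qquad \sum_{j\in\mathcal D}g_{nj}^2\le\frac{C\sqrt{|\mathcal D|K}}M . \tag{9}
$$

Let $\boldsymbol\rho_k=\sum_{j=k+1}^{2K}\mathbf h_j$. By Lemma 1,

$$
\mathbf r^{k-1}=\mathbf h_k+\boldsymbol\rho_k-\mathbf e_k,\qquad\|\mathbf e_k\|=o(\sqrt K). \tag{10}
$$

In particular, all correlations are at most $C\sqrt K$. So for $k\le(1-\delta)K$, every nonnegative correlation lies in the interval on which the scores are monotone.

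We attach a *label* to the run. It consists of the side message, the symbols $s_1,\dots,s_K$, the rounded coefficients of Step 1, and the set $\mathcal I$ of Step 2. Since $\ln K=o(\ell)$, there are $N^{o(K)}$ possible labels. For each possible label, we define at most $KQ+3$ tests below, with a common $\theta>0$. By Lemma 4, we may assume that each of them raises fewer than $\delta K$ alarms. It suffices to derive a contradiction from these assumptions.

**Step 1: Most selected correlations are close to the signal value.** By (10),

$$
z_{J_k}^k=s_k+\mathbf a_{J_k}^T\boldsymbol\rho_k-\mathbf a_{J_k}^T\mathbf e_k .
$$

The first test reveals $Y$ backwards. It raises an alarm at $k\le K$ if $|\mathbf a_{J_k}^T\boldsymbol\rho_k|>\delta\|\boldsymbol\rho_k\|/\sqrt K$. This is a valid test by Lemma 2(c).

For the all-ones update, $\mathbf e_k=\mathbf 0$. For least squares, let $\mathbf d_1,\mathbf d_2,\dots$ be the Gram–Schmidt vectors of $\mathbf a_{J_1},\mathbf a_{J_2},\dots$, with a zero vector for any dependent column. Then

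$$
\mathbf e_k=\sum_{j<k}(\beta_j\mathbf d_j-\mathbf h_j),\qquad \beta_j=\mathbf d_j^T\mathbf y,\qquad|\beta_j|\le C\sqrt K .
$$

Round each $\beta_j$ to a multiple of $1/K$, and put the results in the label. They have $K^{O(K)}$ possible values. The resulting vector $\tilde{\mathbf e}_k$ is within $K^{-1/2}$ of $\mathbf e_k$, and is determined by the label and $J_1,\dots,J_{k-1}$. The second test reveals $Y$ forwards. It raises an alarm at $k$ if $|\mathbf a_{J_k}^T\tilde{\mathbf e}_k|>\delta\|\tilde{\mathbf e}_k\|/\sqrt K$.

Therefore, with fewer than $2\delta K$ exceptional values of $k$, we have $|z_{J_k}^k-s_k|\le C\delta$, and hence

$$
0<z_{J_k}^k<s_k+\epsilon/4 . \tag{11}
$$

**Step 2: A small sample predicts the interference.** Define

$$
v_{nk}=\frac MK\sum_{j>k}g_{nj}^2,\qquad \hat v_{nk}=\frac{M\ell}K\sum_{j>k,\ j\in\mathcal I}g_{nj}^2 .
$$

By (9), $v_{nk}\le C$. There is a set $\mathcal I\subset[2K]$ with

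$$
|\mathcal I|\le\delta K,\qquad|\hat v_{nk}-v_{nk}|\le\delta\quad\text{for all }n\in[N],\ k\in[K]. \tag{12}
$$

To see this, include each $j$ independently with probability $1/\ell$. Hoeffding's inequality and Lemma 3(b) bound the failure probability for one pair $(n,k)$ by $2\exp(-\delta^2K/(C\ell^2))=o(1/(NK))$. The size bound holds w.h.p. by Markov's inequality.

Put one such $\mathcal I$ in the label. All remaining tests first reveal the components of $Y$ indexed by $\mathcal I$, without raising alarms. After that, every $\hat v_{nk}$ is known.

**Step 3: Priority sets.** For an iteration $k$ and a symbol $c$, let

$$
\mathcal X_{k,c}=\{n:\hat v_{nk}\ge\alpha(c+\epsilon)^2/2\}.
$$

Order this set by decreasing $\Lambda_n^k(c+\epsilon/4)$, with ties going to the smaller index. Let $\mathcal A_{k,c}$ consist of its first $\lceil N^{1-\delta}\rceil$ elements, and call $\mathcal A_{k,c}$ *full* if that many exist. Otherwise take $\mathcal A_{k,c}=\mathcal X_{k,c}$. Scores that the algorithm leaves undefined are set to zero.

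The set $\mathcal A_{k,c}$ is determined by the label, the components in $\mathcal I$, and $J_1,\dots,J_{k-1}$. The third test proceeds forwards. It raises an alarm at $k\notin\mathcal I$ if $J_k\in\mathcal A_{k,s_k}$, which has conditional probability at most $2N^{-\delta}$. So, with fewer than $2\delta K$ exceptions,

$$
J_k\notin\mathcal A_{k,s_k}. \tag{13}
$$

**Step 4: Every full priority set contains a strong false index.** We prove that

$$
\mathcal A_{k,c}\text{ is full}\quad\Longrightarrow\quad z_n^k>c+\epsilon/4\ \text{ for some }n\in\mathcal A_{k,c}\setminus\mathcal T. \tag{14}
$$

We use one test for each pair $(k,c)$. It raises no alarms unless $\mathcal A=\mathcal A_{k,c}$ is full. Take $t=c+\epsilon/2$ in Lemma 5. Give each $n\in\mathcal A$ the initial state

$$
\xi_n=0,\qquad\tau_n=\frac KM(\hat v_{nk}+2\delta).
$$

For the current states, write

$$
Z=\sum_{n\in\mathcal A}H(\xi_n,\tau_n),\qquad\mathbf u=\frac1Z\sum_{n\in\mathcal A}\partial_\xi H(\xi_n,\tau_n)\,\mathbf a_n .
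$$

After revealing the components in $\mathcal I$ and $J_1,\dots,J_k$, visit the positions $j>k$, $j\notin\mathcal I$, in increasing order.

- If $|\mathbf u^T\mathbf h_j|>\delta\|\mathbf u\|/\sqrt K$, raise an alarm and leave the states unchanged.
- Otherwise replace each $(\xi_n,\tau_n)$ by $(\xi_n+g_{nj},\,\tau_n-g_{nj}^2)$.

The test stops if some $\tau_n\le0$. The vector $\mathbf u$ is known before component $j$ is revealed. So the test is valid, by Lemma 2(c) for $j\le K$ and by the Gaussian tail bound $2\exp(-\delta^2M/(2\tilde\sigma_w^2))$ for $j>K$. If there is no noise, positions $j>K$ raise no alarms. On the run under consideration, (12) gives $\tau_n\ge\delta K/M$ throughout, so the test does not stop and Lemma 5 applies.

*The potential starts large.* Put $\gamma=\epsilon/(8(c_Q+1))$, so that $1-t^2/(c+\epsilon)^2\ge4\gamma$. Initially $\tau_n\ge(1-o(1))(c+\epsilon)^2/(2\ell)$. For small $\delta$, this gives

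$$
Z\ge N^{1-\delta-t^2/(c+\epsilon)^2-o(1)}\ge N^{3\gamma}.
$$

*The potential stays large.* Suppose that $Z\ge N^\gamma$ before an update. By Lemma 5, the coefficients defining $\mathbf u$ are nonnegative and sum to at most $\lambda=C\ell/\sqrt\delta$. Since $H\le2$, each is at most $2\lambda/Z\le\lambda/K$. The coefficient vector is therefore a convex combination of vectors $\lambda\mathbf 1_{\mathcal S}/K$ with $|\mathcal S|\le K$. Lemma 2(a) gives $\|\mathbf u\|\le C\ell/\sqrt{\delta K}$. As there was no alarm,

$$
|\mathbf u^T\mathbf h_j|\le C\sqrt\delta\,\ell/K .
$$

We have $g_{nj}=\mathbf a_n^T\mathbf h_j$ for all but fewer than $K$ indices $n$. Hence $Z^{-1}\sum_ng_{nj}\,\partial_\xi H(\xi_n,\tau_n)$ differs from $\mathbf u^T\mathbf h_j$ by at most $CK\lambda/Z=o(\ell/K)$. By Lemma 5, the update multiplies $Z$ by at least $1-C\sqrt\delta\,\ell/K$. There are at most $2K$ updates. For small $\delta$, induction gives

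$$
Z\ge N^{3\gamma-C\sqrt\delta}\ge N^{2\gamma}
$$

throughout the test.

*A large final potential yields a false index.* Let $\mathcal D$ be the set of positions $j>k$ that lie in $\mathcal I$ or raised an alarm. Then $|\mathcal D|\le2\delta K$. By (9) and (12), the final states satisfy

$$
\tau_n\le\frac{3\delta K}M+\sum_{j\in\mathcal D}g_{nj}^2\le\frac{C\sqrt\delta}\ell .
$$

For small $\delta$, an index with $\xi_n\le t-\epsilon/8$ therefore contributes at most $2/N$ to $Z$. Every other index contributes at most 2. So at least $N^\gamma$ indices in $\mathcal A$ have $\xi_n>c+3\epsilon/8$.

Discard those with $|\mathbf a_n^T\mathbf a_l|>\mu$ for some $l\in\mathcal T$. This removes at most $K^2$ indices, including all true ones. For the others, (10) gives

$$
z_n^k=\xi_n+\mathbf a_n^T\Big(\mathbf h_k+\sum_{j\in\mathcal D}\mathbf h_j-\mathbf e_k\Big).
$$

The vector in parentheses has norm at most $C\sqrt{\delta K}$. By Lemma 2(a), the last term has magnitude at most $C\sqrt\delta<\epsilon/8$ for all but $K$ indices. Since $N^\gamma>K^2+K$, this proves (14).

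**Step 5: Proof of (a).** Choose $q$ with $\alpha F_q<E_q^2+2\kappa E_q$. Whatever the order of selection, symmetry of $G$ gives

$$
\sum_{\substack{k<j\le K\\ s_k,s_j\le c_q}}s_k^2s_j^2G_{J_kJ_j}^2=\frac12\sum_{n,l\in\mathcal T_q}x_n^2x_l^2G_{nl}^2 .
$$

Adding the noise terms and using Lemma 3, we obtain the one-sided Welch bound

$$
\sum_{k:\,s_k\le c_q}s_k^2\,v_{J_k,k}\ge\Big(\frac{E_q^2}2+\kappa E_q-o(1)\Big)K. \tag{15}
$$

Also $\sum_{k:s_k\le c_q}s_k^2(s_k+\epsilon)^2\le(F_q+C\epsilon)K$. If $\epsilon$ is small enough, (12) and (15) give

$$
\sum_{k:\,s_k\le c_q}s_k^2\Big(\hat v_{J_k,k}-\frac{\alpha(s_k+\epsilon)^2}2\Big)\ge\epsilon K .
$$

Each summand is at most $C$. Hence $J_k\in\mathcal X_{k,s_k}$ for at least $\epsilon K/C$ values of $k$. For small $\delta$, one of these satisfies (11), (13), and $k\le(1-\delta)K$.

For this $k$, the set $\mathcal A_{k,s_k}$ is full, and all its elements precede $J_k$ in the order of Step 3. Let $n$ be the false index given by (14). Monotonicity yields

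$$
\Lambda_n^k(z_n^k)\ge\Lambda_n^k(s_k+\epsilon/4)\ge\Lambda_{J_k}^k(s_k+\epsilon/4)\ge\Lambda_{J_k}^k(z_{J_k}^k).
$$

If equality holds throughout, then $n<J_k$. In either case the algorithm prefers $n$ to $J_k$, a contradiction.

**Step 6: Proof of (b).** Choose $q$ and $\epsilon$ with $\alpha(c_q+\epsilon)^2/2+2\epsilon\le E_q+\kappa$. Among the first $\lceil2\delta K\rceil$ iterations that select an element of $\mathcal T_q$, some iteration $k$ satisfies (11). Since $|\mathcal T_q|\ge(p_1-o(1))K$, we have $k\le(1-\delta)K$ for small $\delta$.

By (9), removing those first elements of $\mathcal T_q$ lowers each normalized interference sum by at most $C\sqrt\delta$. Lemma 3 and (12) therefore give

$$
\frac1N\sum_n\hat v_{nk}\ge E_q+\kappa-C\sqrt\delta\ge\frac{\alpha(c_q+\epsilon)^2}2+\epsilon .
$$

Since $\hat v_{nk}\le C$, we have $|\mathcal X_{k,c_q}|\ge\epsilon N/C$, so $\mathcal A_{k,c_q}$ is full. By (11) and (14), a false index $n$ satisfies $z_n^k>c_q+\epsilon/4>z_{J_k}^k>0$. An index-blind detector prefers $n$ to $J_k$, a contradiction. ∎

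## V. Conclusion

For very sparse signals over a positive finite alphabet, we have found the optimal measurement constants for $K$-iteration recovery with regular matrices. With a common increasing score, IID sign matrices are already optimal, and a MAP ratio gives no first-order gain over the largest correlation. With index-dependent monotone scores, a MAP ratio on coupled matrices is optimal. It saves at most half of the measurements, and exactly half for noise-free binary signals.

The results do not cover sparsity that grows as a fixed power of $N$, signed alphabets, irregular matrices, or non-monotone scores. It would also be interesting to know whether (4) remains the limit for algorithms that can discard indices, such as the MAP versions of CoSaMP and subspace pursuit in [1].

## Appendix

### A. Proof of Lemma 1

Following [4], write $\mathbf w=\boldsymbol\Phi_{\mathcal T}\mathbf f+\mathbf w^\perp$, with $\mathbf w^\perp$ orthogonal to the true columns. Given a well-conditioned $\boldsymbol\Phi_{\mathcal T}$, the entries of $\mathbf f$ and of $\boldsymbol\Phi_{\mathcal T}^T\mathbf w$ are centered Gaussians of variance at most $2\sigma_w^2=O(1/\ell)$. Their largest magnitude is $O(\sqrt{\ln K/\ell})=o(1)$ w.h.p.

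For the all-ones update, $\mathbf e=\mathbf 0$ and $\boldsymbol\Phi_{\mathcal U}^T\mathbf r=\boldsymbol\Phi_{\mathcal U}^T\boldsymbol\Phi_{\mathcal U}\mathbf x_{\mathcal U}+\boldsymbol\Phi_{\mathcal U}^T\mathbf w$. The claim follows.

For least squares, let $\mathbf P$ project onto the range of $\boldsymbol\Phi_{\mathcal S}$. Then $\|\mathbf P\mathbf v\|\le2\|\boldsymbol\Phi_{\mathcal S}^T\mathbf v\|$ for all $\mathbf v$. Hence $\|\mathbf P\boldsymbol\Phi_{\mathcal U}\|=o(1)$, and $\mathbf e=\mathbf P(\boldsymbol\Phi_{\mathcal U}\mathbf x_{\mathcal U}+\mathbf w)$ has norm $o(\sqrt K)$. Finally,

$$
\boldsymbol\Phi_{\mathcal U}^T\mathbf r=\boldsymbol\Phi_{\mathcal U}^T(\mathbf I-\mathbf P)\boldsymbol\Phi_{\mathcal U}\,(\mathbf x_{\mathcal U}+\mathbf f_{\mathcal U}),
$$

and the matrix on the right is within $o(1)$ of the identity. ∎

### B. Proof of Lemma 2

Let $t_i$ be the $i$th largest of the numbers $|\mathbf a_n^T\mathbf u|$. Applying (3) to the indices of the $i$ largest gives

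$$
t_i^2\le L\left(\frac1i+\frac{\ln(eN/i)}M\right). \tag{16}
$$

Part (a) follows from (2), (3), and (16) with $i=K$. Squaring (16) and summing gives $\sum_it_i^4\le C(1+N/M^2)$. This proves (b), since $M=N^{o(1)}$. For (c), take $0<\theta<\min\{1,\alpha\delta^2/L\}$ and $i=\lceil N^{1-\theta}\rceil$. Then $t_i^2\le(L\theta/\alpha+o(1))/K<\delta^2/K$. ∎

### C. Proof of Lemma 3

Generate the support by $K$ independent uniform draws $l_1,\dots,l_K$ with independent symbols. By Lemma 2(a), the probability that some pair of draws has $|\mathbf a_{l_i}^T\mathbf a_{l_j}|>\mu$ is at most $K^3/N=o(1)$. This includes repeated draws, so it suffices to work in this model.

*Part (b).* Each $\mathbf a_n^T\mathbf w_j$ is Gaussian with variance $(\kappa+o(1))/M$. For large $C_0$, its magnitude exceeds $\mu$ with probability at most $N^{-2}$. The sum of squares is a scaled $\chi_K^2$ variable, and concentrates uniformly in $n$ because $K/\ell\to\infty$.

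The truncated fourth powers are independent and bounded by $C/K^2$. Their total mean is at most $CK/M^2$, by Lemma 2(b). By Chernoff's bound, their sum exceeds a large constant times $K/M^2$ with probability at most $\exp(-K^3/(CM^2))\le\exp(-\ell^3/C)$. A union bound over $n$ completes (b).

*Part (c).* The Welch bound is

$$
\sum_{n,l}(\mathbf a_n^T\mathbf a_l)^2=\operatorname{tr}\big[(\boldsymbol\Phi\boldsymbol\Phi^T)^2\big]\ge N^2/M .
$$

By Lemma 2(a), truncation removes at most $CN$ from this sum. Hence $\mathbb E\,G_{l_1l_2}^2\ge(1-o(1))/M$, and both sums in (c) satisfy the claimed bounds in expectation.

In the first sum, terms with disjoint pairs of draws are independent. Each of the $O(K^3)$ other covariances is $O(M^{-2})$, by Lemma 2(b). The second sum has $K$ independent terms, each $O(1/M)$. Chebyshev's inequality proves both bounds.

*Part (a).* The symbol counts follow from the law of large numbers. The bound on the noise matrix follows from [18, Theorem 4.6.1], since $K=o(M)$ and its entries have variance $O(1/M)$.

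For $\boldsymbol\Delta=\boldsymbol\Phi_{\mathcal T}^T\boldsymbol\Phi_{\mathcal T}-\mathbf I$, we use decoupling as in [19]. Let $\mathcal G$ be the event that (b) holds and no pair of draws is truncated. On $\mathcal G$, each column of $\boldsymbol\Delta$ has squared norm at most $R=CK/M$. Split the draws by fair coins into $\mathcal T'$ and $\mathcal T''$. Since $\boldsymbol\Delta$ has zero diagonal,

$$
\|\boldsymbol\Delta\|\le4\,\mathbb E_{\rm coins}\|\boldsymbol\Phi_{\mathcal T'}^T\boldsymbol\Phi_{\mathcal T''}\| .
$$

Condition on the coins and on distinct draws in $\mathcal T'$. For each draw in $\mathcal T''$, let $\mathbf v_j=\boldsymbol\Phi_{\mathcal T'}^T\mathbf a_{l_j}$, replaced by zero if its squared norm exceeds $R$. No replacement occurs on $\mathcal G$. These vectors are independent, and (3) gives

$$
\|\mathbb E\,\mathbf v_j\mathbf v_j^T\|\le\|\boldsymbol\Phi_{\mathcal T'}\|^2\|\boldsymbol\Phi\|^2/N\le C/M .
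$$

The matrix Chernoff inequality [20, Theorem 5.1.1] states that independent positive semidefinite $d\times d$ matrices $\mathbf X_j$ of norm at most $R$ satisfy $\mathbb E\|\sum_j\mathbf X_j\|\le2\|\sum_j\mathbb E\mathbf X_j\|+R\ln d$. Applying it to $\mathbf v_j\mathbf v_j^T$ yields

$$
\mathbb E\big[\|\boldsymbol\Delta\|\,1_{\mathcal G}\big]\le C\sqrt{K\ln K/M}=o(1).
$$

Markov's inequality completes the proof. ∎

### D. Proof of Lemma 4

Under the reference law, any specified $\lceil\delta K\rceil$ alarms of a test all occur with probability at most $N^{-\theta\delta K}$. There are at most $4^K$ ways to specify them.

Let $\mathcal B$ be any measurable set of values of $Y$. Summing over ordered tuples shows that

$$
\mathbb P[\text{some ordering of }\mathcal T\text{ puts }Y\text{ in }\mathcal B]\le\frac{N^K}{\binom NK}\,\mathbb P_{\rm ref}[\mathcal B]\le K^K\,\mathbb P_{\rm ref}[\mathcal B].
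$$

The failure probability is therefore at most $(4K)^KN^{o(K)}N^{-\theta\delta K}$. This tends to zero because $K=N^{o(1)}$. ∎

### E. Proof of Lemma 5

Let $\varphi$ be the standard Gaussian density, and let $\zeta=(t-\xi)/\sqrt\tau$. For $1\le i\le4$,

$$
|\partial_\xi^iH|\le C\tau^{-i/2}(1+|\zeta|)^{i-1}\varphi(\zeta).
$$

The product $(1+|\zeta|)^{i-1}\varphi(\zeta)$ is at most $C\Psi(\zeta)$ when $\zeta\le1$. It is at most $C\ell^{i/2}\Psi(\zeta)$ when $1\le\zeta\le2\sqrt\ell$, since $\varphi(\zeta)\le2\zeta\Psi(\zeta)$ there. It is at most $1/N$ when $\zeta>2\sqrt\ell$. Hence, for $\tau\ge\delta K/M$,

$$
|\partial_\xi^iH|\le C(\ell/\sqrt\delta)^iH .
$$

Since $\partial_\xi H\ge0$, this proves the first claim.

Put $f(s)=H(\xi+sg,\tau-s^2g^2)$ for $0\le s\le1$. The heat equation $\partial_\tau H=\frac12\partial_\xi^2H$ gives

$$
f'=g\,\partial_\xi H-sg^2\partial_\xi^2H,\qquad f''=-2sg^3\partial_\xi^3H+s^2g^4\partial_\xi^4H .
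$$

Let $\eta=|g|\ell/\sqrt\delta=o(1)$. Then $|f'|\le C\eta f$, so $f\le2f(0)$, and hence $|f''|\le C\eta^3f(0)$. Finally, $\eta^3=O(\ell^3K^{-3/2})=o(\ell/K)$ because $K\ge\ell^5$. Taylor's theorem completes the proof. ∎
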